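\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{p}^{\star}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{A Short Proof of Strong Sustainment by\\
First-Order Intervention in Power Control Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single-channel wireless network in which each user maximizes its own
signal-to-interference-and-noise ratio, while a device observes the transmit powers without
error and answers deviations from a target with interference. Xiao, Park, and van der Schaar
gave conditions under which a first-order (capped linear) intervention rule makes a positive
target profile a Nash equilibrium, and conditions under which it is the only one in pure
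strategies. We prove both results, as stated, from one observation: for a user above its
target, the gain from returning to the target has the sign of an explicit expression that
cannot increase when any user moves further above the target. Each theorem then takes one
paragraph. The same expression shows that the conditions for uniqueness are also necessary, up
to relabeling the users. This determines the infimum power budget with which a first-order
rule can make the target the only pure equilibrium.
\end{abstract}

\section{Introduction}

When wireless links share a channel, a user that raises its power improves its own
signal-to-interference-and-noise ratio (SINR) at the expense of the others. Users who care
only about their SINRs therefore transmit at full power, which is often inefficient; see
\cite{Chiang} for a survey of power control. Intervention \cite{Park} changes this incentive
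through a device that watches the users and is committed to punishing deviations.

Xiao, Park, and van der Schaar \cite{XPS} applied intervention to power control. Their main
result is that any positive target profile can be made the unique pure Nash equilibrium (NE)
by a first-order rule, whose interference grows linearly with the deviations until it reaches
a power budget. The result has two parts. Theorem~1 of \cite{XPS} characterizes the rates and
budgets for which the target is a NE, and Theorem~2 of \cite{XPS} gives explicit sufficient
conditions for uniqueness. The obstacle to uniqueness is the budget: once the device is
saturated, further deviations cost nothing.

The uniqueness conditions rank the users, so that each one complies as soon as its
predecessors do. This ranking comes from \cite{XPS}. In contract theory the same principle is
known as divide and conquer, after Segal \cite{Segal} and Winter \cite{Winter}, and the choice
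of the best ranking is studied in \cite{BW}. A similar single-file punishment appears in
\cite{Johnson}. Descending from the largest action profile by best responses is a standard
method for games with strategic complementarities \cite{MR}. We claim none of these ideas.

In this paper, we ask only whether a user gains by returning to its target. One
cross-multiplication reduces this question to the sign of an expression that we call the
\emph{return margin}. Above the target profile, the margin is nonincreasing in every power,
including the user's own. This shortens the proof in three ways.
\begin{enumerate}
\item The condition on the rate and the condition on the budget become one condition on the
margin at one profile. The linear and saturated regimes need no separate treatment, and we
neither differentiate the SINR nor compute best responses.
\item Uniqueness needs no induction. It is enough to look at the first user who exceeds its
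target.
\item The statement that excludes other equilibria also shows that the target is one. Thus the
second theorem does not depend on the first, or on any existence theorem.
\end{enumerate}
The proof uses no outside result. The margin also gives a converse to the uniqueness theorem,
and hence a formula for the minimum power budget, which \cite{XPS} bounds analytically and
evaluates by simulation. Theorems~3 and~6 of \cite{XPS} follow as well. We do not revisit its
Theorems~4, 5, and~7.

The only earlier proofs we know of are those to which \cite{XPS} refers, in Appendices~B
and~C of the report \cite{XPSreport}. We were unable to consult those appendices. Our claim of
simplicity therefore rests on the features listed above and not on a line-by-line comparison,
and elementary steps such as Lemma~\ref{lem}(a) may well appear there.

Section~\ref{sec:model} sets up the game and the design criteria.
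Section~\ref{sec:analysis} contains the entire proof of the main result.
Section~\ref{sec:further} draws further consequences, Section~\ref{sec:example} gives an
example, and Section~\ref{sec:conclusion} concludes.

\section{Model of the Power Control Game}\label{sec:model}

\subsection{Users and the Intervention Device}

We use the model of \cite{XPS}. User $i\in\{1,\ldots,N\}$ chooses a power $p_i\in[0,P_i]$.
Write $\mathcal{P}=\prod_i[0,P_i]$ and $\bP=(P_1,\ldots,P_N)$. Inequalities between profiles
are coordinatewise, and $(x,\bp_{-i})$ denotes $\bp$ with $p_i$ replaced by $x$. If the device
transmits at power $p_0$, the SINR of user $i$ is
\[
\gamma_i(p_0,\bp)=\frac{h_{ii}p_i}{h_{i0}p_0+\sum_{j\neq i}h_{ij}p_j+n_i},
\]
where the sum runs over users. The gains $h_{ii},h_{i0}$ and the noise power $n_i$ are
positive, and the cross gains $h_{ij}$ are nonnegative.

Fix a target $\bs\in\prod_i(0,P_i]$. Label the users so that $p_i^\star<P_i$ exactly when
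$i\le N'$. A \emph{first-order intervention rule} with rates $\alpha_i\ge0$ and budget $P_0>0$
sets $p_0$ equal to
\begin{equation}\label{eq:rule}
f(\bp)=\min\Big\{P_0,\ \sum_{j=1}^N\alpha_j|p_j-p_j^\star|\Big\}.
\end{equation}
In particular, the device is silent at the target. Up to the positive factor $h_{ii}/h_{i0}$,
the SINR of user $i$ under this rule is
\[
u_i(\bp)=\frac{p_i}{f(\bp)+b_i(\bp)},\qquad\text{where}\quad
b_i(\bp)=\frac{\sum_{j\neq i}h_{ij}p_j+n_i}{h_{i0}}>0 .
\]

\subsection{Design Criteria}

\begin{definition}
A profile $\bp\in\mathcal{P}$ is a NE if $u_i(x,\bp_{-i})\le u_i(\bp)$ for all $i$ and all
$x\in[0,P_i]$. The rule $f$ \emph{sustains} $\bs$ if $\bs$ is a NE, and \emph{strongly
sustains} $\bs$ if in addition there is no other NE. As in \cite{XPS}, all strategies are pure.
\end{definition}

\begin{definition}
The \emph{minimum power budget} $PB_1^s(\bs)$ is the infimum of
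$\sup_{\bp\in\mathcal{P}}f(\bp)$ over the rules \eqref{eq:rule} that strongly sustain $\bs$.
\end{definition}

\section{Analysis of First-Order Rules}\label{sec:analysis}

\subsection{The Return Margin}

Suppose that user $i$ returns to its target from the profile $\bp$. Its gain and the
intervention power that remains are
\[
G_i(\bp)=u_i(p_i^\star,\bp_{-i})-u_i(\bp)\qquad\text{and}\qquad
s_i(\bp)=f(p_i^\star,\bp_{-i}).
\]
For $p_i>p_i^\star$, define the \emph{return margin}
\begin{equation}\label{eq:margin}
m_i(\bp)=\min\Big\{\alpha_i,\ \frac{P_0-s_i(\bp)}{p_i-p_i^\star}\Big\}
-\frac{s_i(\bp)+b_i(\bp)}{p_i^\star}.
\end{equation}
The first term is the extra interference per unit of excess power. The second is the
interference plus noise per unit of power at the target.

\begin{lemma}\label{lem}
Let $\bp,\bp'\in\mathcal{P}$.
\begin{enumerate}
\item[(a)] If $p_i<p_i^\star$, then $G_i(\bp)>0$.
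\item[(b)] If $p_i>p_i^\star$, then $G_i(\bp)$ is a positive multiple of $m_i(\bp)$.
\item[(c)] If $p_i>p_i^\star$ and $\bs\le\bp\le\bp'$, then $m_i(\bp)\ge m_i(\bp')$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Returning raises the numerator of $u_i$ and does not raise its denominator.

(b) Put $d=p_i-p_i^\star$, $s=s_i(\bp)$, and $b=b_i(\bp)$. By \eqref{eq:rule},
$f(\bp)=\min\{P_0,s+\alpha_id\}=s+e$, where $e=\min\{\alpha_id,P_0-s\}$. Hence
\[
G_i(\bp)=\frac{p_i^\star}{s+b}-\frac{p_i^\star+d}{s+b+e}
=\frac{p_i^\star e-d(s+b)}{(s+b)(s+b+e)}
=\frac{p_i^\star d}{(s+b)(s+b+e)}\,m_i(\bp).
\]

(c) In passing from $\bp$ to $\bp'$, none of $s_i$, $b_i$, and $p_i-p_i^\star$ decreases, and
$P_0-s_i$ stays nonnegative. So \eqref{eq:margin} does not increase.
\end{IEEEproof}

\subsection{Sustainment and Strong Sustainment}

The next two theorems are Theorems~1 and~2 of \cite{XPS}.

\begin{theorem}\label{thm:ne}
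For any $\bs\in\prod_i(0,P_i]$, the rule \eqref{eq:rule} sustains $\bs$ if and only if
\begin{equation}\label{eq:ne}
\alpha_i\ge\frac{b_i(\bs)}{p_i^\star}\quad\text{and}\quad
P_0\ge\frac{(P_i-p_i^\star)\,b_i(\bs)}{p_i^\star}\qquad\text{for all }i\le N'.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem}(a) and (b), $\bs$ is a NE if and only if $m_i(x,\bs_{-i})\ge0$ for all
$i\le N'$ and $x\in(p_i^\star,P_i]$. By (c), it is enough to test $x=P_i$. Since $s_i=0$
there, the test is \eqref{eq:ne}.
\end{IEEEproof}

For uniqueness we test the margin at the profiles
\[
\bv^i=(p_1^\star,\ldots,p_{i-1}^\star,P_i,\ldots,P_N),
\]
which descend from $\bv^1=\bP$ to $\bv^{N'+1}=\bs$. Write
\[
S_i=\sum_{j>i}\alpha_j(P_j-p_j^\star),\qquad
B_i=b_i(\bv^i)=\frac{\sum_{j<i}h_{ij}p_j^\star+\sum_{j>i}h_{ij}P_j+n_i}{h_{i0}} .
\]

\begin{theorem}\label{thm:unique}
For any $\bs\in\prod_i(0,P_i]$, the rule \eqref{eq:rule} strongly sustains $\bs$ if
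\begin{equation}\label{eq:unique}
\alpha_i>\frac{S_i+B_i}{p_i^\star}\quad\text{and}\quad
P_0>\frac{P_iS_i+(P_i-p_i^\star)B_i}{p_i^\star}\qquad\text{for all }i\le N'.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The second inequality rearranges to $(P_0-S_i)/(P_i-p_i^\star)>(S_i+B_i)/p_i^\star$. Thus
\eqref{eq:unique} is equivalent to
\begin{equation}\label{eq:corner}
m_i(\bv^i)>0\qquad\text{for all }i\le N',
\end{equation}
because $s_i(\bv^i)=\min\{P_0,S_i\}$ and each of \eqref{eq:unique} and \eqref{eq:corner}
forces $S_i<P_0$.

We claim that \emph{at every $\bp\neq\bs$, some user $i$ has $G_i(\bp)>0$}. If a user is below
its target, this is Lemma~\ref{lem}(a). Otherwise, let $i$ be the first user above its target.
Then $i\le N'$ and $\bs\le\bp\le\bv^i$, so $m_i(\bp)\ge m_i(\bv^i)>0$ by (c), and $G_i(\bp)>0$
by (b).

By the claim, no $\bp\neq\bs$ is a NE. If $\bp$ differs from $\bs$ only in coordinate $k$,
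then $G_i(\bp)=0$ for $i\ne k$, so the claim gives $G_k(\bp)>0$. Every unilateral deviation
from $\bs$ is therefore strictly harmful, and $\bs$ is a NE.
\end{IEEEproof}

Since $S_i$ involves only the rates of later users, \eqref{eq:unique} can always be met by
choosing $\alpha_{N'},\ldots,\alpha_1$ and then $P_0$ large enough. Hence every positive
target is strongly sustained by some first-order rule. This completes the proof of the main
result of \cite{XPS}.

\section{Further Consequences}\label{sec:further}

\subsection{Necessity and the Minimum Power Budget}

Condition \eqref{eq:unique} depends on the order of the users. The next theorem shows that
this is the only reason it can fail to be necessary.

\begin{theorem}\label{thm:converse}
For any $\bs\in\prod_i(0,P_i]$, the rule \eqref{eq:rule} strongly sustains $\bs$ if and only
if \eqref{eq:unique} holds after some relabeling of users $1,\ldots,N'$.
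\end{theorem}

\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:unique}. Suppose that $f$ strongly sustains $\bs$. We assign
labels one at a time so that \eqref{eq:corner} holds. Let $k\le N'$, and suppose that labels
$1,\ldots,k-1$ have been assigned with $m_i(\bv^i)>0$ for $i<k$. These labels determine
$\bv=\bv^k$. Since $\bv\ne\bs$, some user $j$ has a profitable deviation $x$ from $\bv$. By
Lemma~\ref{lem}(a), we may take $x\ge p_j^\star$. As $x\neq v_j$, this implies $p_j^\star<P_j$.

User $j$ is not among the first $k-1$. Otherwise $x>v_j=p_j^\star$ and
$\bs\le(x,\bv_{-j})\le\bv^j$, so the deviation would be harmful by Lemma~\ref{lem}(b) and (c).
Hence $v_j=P_j$.

On $[p_j^\star,P_j]$, the function $y\mapsto f(y,\bv_{-j})$ is a minimum of two affine
functions, so
\[
\phi(y)=y-u_j(\bv)\,\big(f(y,\bv_{-j})+b_j(\bv)\big)
\]
is convex. It is positive exactly at the profitable deviations. Since $\phi(x)>0$ and
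$\phi(P_j)=0$, convexity gives $\phi(p_j^\star)>0$. Thus $G_j(\bv)>0$, so $m_j(\bv)>0$, and we
give user $j$ the label $k$.
\end{IEEEproof}

The convexity step reflects a fact noted in \cite[Sec.~IV-C]{XPS}: apart from ties, a best
response is either the target or the maximum power. That paper also derives the upper bound
\begin{equation}\label{eq:bound}
\overline{PB}_1^s(\bs)=\sum_{i=1}^{N'}\Big(\prod_{j<i}\frac{P_j}{p_j^\star}\Big)
\frac{(P_i-p_i^\star)B_i}{p_i^\star}
\end{equation}
on $PB_1^s(\bs)$. We can now show that the bound is exact for the best order.

\begin{corollary}\label{cor}
For any $\bs\in\prod_i(0,P_i]$ with $\bs\neq\bP$, the budget $PB_1^s(\bs)$ is the minimum of
\eqref{eq:bound} over the relabelings of users $1,\ldots,N'$.
\end{corollary}

\begin{IEEEproof}
Fix a labeling, and let $L_i(z)=(P_iz+(P_i-p_i^\star)B_i)/p_i^\star$. Since
$S_{i-1}=S_i+\alpha_i(P_i-p_i^\star)$, condition \eqref{eq:unique} reads
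\begin{equation}\label{eq:rec}
\min\{S_{i-1},P_0\}>L_i(S_i)\qquad\text{for all }i\le N'.
\end{equation}
Put $T_{N'}=0$ and $T_{i-1}=L_i(T_i)$. Then $T_0>\cdots>T_{N'}$, and $T_0$ equals
\eqref{eq:bound}. If \eqref{eq:rec} holds, then downward induction from $S_{N'}=0$ gives
$S_i\ge T_i$, and so $f(\bP)=\min\{S_0,P_0\}>T_0$. With Theorem~\ref{thm:converse}, this
proves the lower bound.

Conversely, for $c>1$, take $P_0=cT_0$ and $\alpha_i=c(T_{i-1}-T_i)/(P_i-p_i^\star)$ for
$i\le N'$, with the other rates zero. Then $S_i=cT_i$, and \eqref{eq:rec} holds because
$cL_i(T_i)>L_i(cT_i)$. This rule strongly sustains $\bs$ and never exceeds $cT_0$. Now let
$c\downarrow1$.
\end{IEEEproof}

\subsection{Best-Response Adjustment}

Consider the adjustment process of \cite{XPS} with a fixed rule $f$. It starts from any
$\bp^0\in\mathcal{P}$, and at step $t\ge1$ every user $i$ chooses a best response $p_i^t$ to
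$\bp_{-i}^{t-1}$. Best responses exist by continuity. Parts (b) and (c) below give Theorem~3
of \cite{XPS}.

\begin{theorem}\label{thm:dyn}
Let $\bs\in\prod_i(0,P_i]$, let $f$ be a rule \eqref{eq:rule}, and write
$R_i=\sum_{j\ne i}\alpha_j(P_j-p_j^\star)$.
\begin{enumerate}
\item[(a)] If \eqref{eq:unique} holds, then $\bp^t=\bs$ for all $t\ge N'+1$.
\item[(b)] Suppose that
\begin{equation}\label{eq:fast}
\alpha_i>\frac{R_i+b_i(\bP)}{p_i^\star}\quad\text{and}\quad
P_0>\frac{P_iR_i+(P_i-p_i^\star)\,b_i(\bP)}{p_i^\star}\qquad\text{for all }i\le N'.
\end{equation}
Then $f$ strongly sustains $\bs$, and $\bp^t=\bs$ for all $t\ge2$. If $\bp^0\ge\bs$, then also
$\bp^1=\bs$.
\item[(c)] If $\delta=\sum_i(P_i-p_i^\star)/P_i<1$, then some rates and budget satisfy
\eqref{eq:fast}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem}(a), $\bp^t\ge\bs$ for all $t\ge1$. In particular, the users $i>N'$ are at
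their targets from step $1$ on.

(a) Let $i\le N'$. By \eqref{eq:corner} and Lemma~\ref{lem}, $p_i^\star$ is the only best
response to $\bp_{-i}$ whenever $\bs\le\bp\le\bv^i$. Induction on $i$ gives $p_i^t=p_i^\star$
for all $t\ge i+1$.

(b) The rearrangement that led to \eqref{eq:corner} turns \eqref{eq:fast} into $m_i(\bP)>0$
for all $i\le N'$. By Lemma~\ref{lem}, this implies \eqref{eq:corner} and makes $p_i^\star$
the only best response to $\bp_{-i}$ for every $\bp\ge\bs$.

(c) Take $\alpha_i=K/P_i$. The first inequality in \eqref{eq:fast} becomes
$K(1-\delta)>b_i(\bP)$, which holds for large $K$. Then take $P_0$ large.
\end{IEEEproof}

Part (a) places no limit on the distance between $\bs$ and $\bP$. Under \eqref{eq:unique}, the
users therefore reach the target without the intermediate targets used in \cite{XPS}.

\subsection{Monitoring of Aggregate Power}

Suppose that the device observes only $\sum_jh_{0j}p_j$, with all $h_{0j}>0$, and transmits
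\[
\min\Big\{P_0,\ \alpha_0\Big|\sum_jh_{0j}(p_j-p_j^\star)\Big|\Big\}
\]
for some $\alpha_0\ge0$. At $\bs$ and at every unilateral deviation from it, this rule agrees
with \eqref{eq:rule} for $\alpha_i=\alpha_0h_{0i}$. By Theorem~\ref{thm:ne}, it sustains $\bs$
if and only if \eqref{eq:ne} holds with these rates. This is Theorem~6 of \cite{XPS}.

\section{Numerical Example}\label{sec:example}

Take two users with all gains equal to $1$, noise powers $n_1=1$ and $n_2=2$, maximum powers
$\bP=(2,2)$, and target $\bs=(1,1)$. By Theorem~\ref{thm:ne}, the least budget that sustains
the target is $3$. The bound \eqref{eq:bound} equals $3+2\cdot3=9$ when user~1 is ranked
first, and $4+2\cdot2=8$ when user~2 is ranked first. By Corollary~\ref{cor},
$PB_1^s(\bs)=8$. It is approached by the rules with $(\alpha_1,\alpha_2,P_0)=(2c,6c,8c)$ as
$c\downarrow1$. For $1<c<9/8$, these rules strongly sustain the target but violate
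\eqref{eq:unique} in the original order. So the relabeling in Theorem~\ref{thm:converse}
cannot be omitted.

\section{Conclusion}\label{sec:conclusion}

We proved the sustainment theorems of \cite{XPS} from the monotonicity of one expression. The
conditions for equilibrium, for uniqueness, and for convergence in two steps test the sign of
the return margin at $(P_i,\bs_{-i})$, at $\bv^i$, and at $\bP$, respectively. For first-order
rules, the second test is also necessary once the users are suitably ordered. Our formula for
the minimum budget is a minimum over orders, and we have not addressed how to find the best
order efficiently, or how far higher-order rules can lower the budget.

\end{document}
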